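# Limits of Parameter Transfer in Two-Layer ReLU CNNs: Selecting Filters Gains a Constant, Combining Them Turns Width into Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter transfer initializes a downstream network from the weights of an upstream one. For two-layer ReLU convolutional networks, Yuan et al. (2025) give a threshold for the success of randomly inherited filters and ask whether better weights can be chosen. We bound how far their threshold can move. No selection, rescaling or averaging of filters improves their best error exponent by more than a constant factor, even with access to the source data. Signed combinations behave differently. A convex program that sees only the upstream weights cancels the memorized noise, and its effective source sample size grows linearly with the width. It can exceed the known threshold by any power of the sample size, even when the upstream model has itself overfitted harmfully. We also prove that no function of the weights achieves faster than linear growth. For sufficiently large initialization, the upper and lower bounds on the error exponent match up to constants.

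## 1 Introduction

A pretrained model is often released without its training data. The value of the source task then depends on how much information survives in the weights, and on how much of it the transfer method extracts.

Yuan et al. (2025) study one method, which copies a random fraction of the filters. Their tasks share a signal $u$ and have noise levels $\sigma_1,\sigma_2$ in dimension $d$. When the target sample alone is insufficient, their criterion for success is that $N_1\|u\|^4/(\sigma_1^2\sigma_2^2d)$ be large, where $N_1$ is the source sample size. The width $m$ does not appear. They leave open whether regularization can pick more effective weights.

We ask two questions: (i) can a better choice of filters move this threshold, and (ii) how far can an arbitrary function of the upstream weights move it? Our answers are as follows.

- **Selection gains at most a constant.** This holds for all nonnegative combinations of filters, even those chosen with full knowledge of upstream training (Theorem 4.2).
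- **Signed combinations turn width into samples.** A norm-constrained affine combination of filters replaces $N_1$ by a quantity linear in $m$ (Theorem 4.4). Within the conditions of Yuan et al., it beats their threshold by any prescribed power of $N_1$ (Proposition 4.5).
- **Linear growth is optimal.** The lower bound covers every function of the weights. For a normalized initialization scale $\kappa$, the optimal effective sample size is $N_1(1+m/\kappa^2)$. We prove this up to constants for large $\kappa$, and up to a fixed power of $N_1$ otherwise (Theorem 4.4).

## 2 Related Work

**Transfer Learning and Weight Editing:** The closest work is Yuan et al. (2025), whose model we adopt. Anguita et al. (2026) and Boursier and Flammarion (2026) study fine-tuning in diagonal and fully connected networks. Practical methods select weights (Wang et al., 2022), shrink them (Ash and Adams, 2020), or combine them linearly (Wang et al., 2023). Empirically, rank reduction can improve a trained model (Sharma et al., 2024), and weights can reveal training data (Haim et al., 2022). Our convex program has the form of a norm-constrained minimum-variance beamformer (Cox et al., 1987). We know of no earlier bound over all transfer rules in the present model.

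**Feature Learning:** The signal-noise decomposition is due to Cao et al. (2022). Kou et al. (2023) found the ReLU threshold for training from scratch. Our Lemma C.2 is a version of their persistence and loss-balance arguments, with a scalar recursion as in Meng et al. (2024). Bounding the test error through the linear part of a network follows Karhadkar et al. (2024). These analyses control the size of the noise coefficients. Our main technical step is a bound on the least singular value of their matrix.

## 3 Problem Setting

**Notations.** We write $[z]_+=\max\{z,0\}$, $\Phi$ for the standard normal distribution function, and $\|\cdot\|$ for Euclidean and operator norms. The constants $c,C$, and those hidden by $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute. "With high probability" means with probability at least $1-C/N_1$.

**Definition 3.1 (Data).** Let $u,v_1,v_2\in\mathbb R^d$ be mutually orthogonal, with prescribed nonzero norms and a uniformly random joint orientation. Put $\mu_k=u+v_k$. A point $(\mathbf x,y)$ of Task $k$ has a uniform label $y\in\{\pm1\}$ and two patches in random order. One patch is $y\mu_k$. The other is $\xi\sim N(0,\sigma_k^2Q_k)$, where $Q_k$ projects onto $\{u,v_k\}^\perp$. Task $k$ has $N_k$ independent training points.

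The random orientation prevents a rule from having the answer built in. For rotation-equivariant rules, including Algorithm 1 below, our results hold for every fixed orientation.

Both models have the form
$$f(W;\mathbf x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\Big([\langle w_{j,r},\mathbf x^{(1)}\rangle]_++[\langle w_{j,r},\mathbf x^{(2)}\rangle]_+\Big).$$
They are trained by gradient descent with step $\eta$ on the average logistic loss, with the ReLU derivative at zero set to one. The upstream model starts from independent $N(0,\sigma_0^2I)$ filters and takes $T_1$ steps on Task 1, ending at $W^A$.

The downstream model receives $\alpha m$ filters of each class $j$ from a transfer rule, where $0\le\alpha\le0.9$. Its other filters are fresh $N(0,\sigma_0^2I)$ vectors. It takes $T_2$ steps on Task 2, ending at $W^D$. Its test error on Task 2 is $\mathrm{Err}=\mathbb P(yf(W^D;\mathbf x)<0)$.

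**Definition 3.2 (Transfer rules).** A rule may use the scalar parameters and independent randomness. It must output filters of norm at most $1/\|\mu_2\|$.

1. In a *selection rule*, each output of class $j$ is $j$ times a nonnegative combination of the vectors $j'w^A_{j',r}$. The coefficients may depend on $\mu_1$, the source sample and the whole upstream trajectory.
2. In a *weight-only rule*, the output is any measurable function of $W^A$.

Under Condition 4.1 below, the upstream filters obey the norm cap with high probability. The random transfer of Yuan et al. is therefore a rule of both kinds.

> **Algorithm 1 (Minimum-norm transfer).**
> 1. Let $\hat w$ be the shortest vector of the form $\sum_r a_rw^A_{+1,r}$ with $\sum_ra_r=1$ and $\|a\|_2\le1$.
> 2. Set every inherited filter of class $j$ to $j\hat w/(\|\hat w\|\|\mu_2\|)$.

If the constraint were $\|a\|_1\le1$, the coefficients would be nonnegative and this would be a selection rule.

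## 4 Main Results

For $k=1,2$, define
$$D_k=\sigma_k^2d,\qquad h_k=\frac{\eta D_k}{N_km},\qquad \tau_k=\log(1+h_kT_k),\qquad \kappa=\frac{\sigma_0\sigma_1d}{\tau_1}.$$
Here $h_k$ is the normalized step size and $\tau_k$ is the scale of the learned noise coefficients. Put $L=\log(dm)+\tau_1+\tau_2$ and $n=\max\{N_1,N_2\}$. The error exponents associated with $M$ source points and with the target sample are
$$\Gamma(M)=\frac{M\|u\|^4}{\sigma_1^2\sigma_2^2d},\qquad \Gamma_0=\frac{N_2\|\mu_2\|^4}{\sigma_2^4d}.$$

**Condition 4.1.** For a sufficiently large constant $C_0$ and all $k,l\in\{1,2\}$:

1. $d\ge C_0L^3\max\{n^2,\ n\|\mu_k\|^2/\sigma_l^2\}$.
2. Each of $m$, $N_1$ and $\|\mu_k\|^2/\sigma_k^2$ is at least $C_0L$.
3. $\sigma_0\sqrt d\,\|\mu_k\|\le1/2$ and $\kappa\sqrt L\le N_1\|\mu_1\|/\sigma_1$.
4. $h_k\le1$.

When $N_1\ge N_2$ and $h_1T_1\ge1$, the first three items follow from the conditions of Yuan et al., up to logarithms. The last item asks for small steps.

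**Theorem 4.2 (Selection rules).** Under Condition 4.1, every selection rule satisfies, with high probability,
$$\mathrm{Err}\ge\tfrac12\Phi\Big(-C\sqrt{\Gamma(N_1)+\Gamma_0}\Big).$$

The exponent stated by Yuan et al. is the weighted average of $\Gamma(N_1)$ and $\Gamma_0$ with weights $\alpha^2N_1\sigma_2^2/\sigma_1^2$ and $N_2$. At the better of $\alpha=0$ and $\alpha=1/2$, it is at least $\max\{\Gamma(N_1),\Gamma_0\}/5$. Selection therefore improves it by at most a constant factor.

**Condition 4.3.** We have $m\ge N_1^2$, $\ 1\le\kappa\le\sqrt{mN_1}$, $\ 1\le h_1T_1\le N_1$, and
$$\max\{\sigma_1/\|\mu_1\|,\ \|\mu_1\|^2/D_1,\ h_1\}\le m^{-3}.$$

The known threshold lies at $\|\mu_1\|^4/\sigma_1^4\propto d$. In that scaling, the last requirement holds once $d$ is polynomially large and the step is small.

**Theorem 4.4 (Weight-only rules).** Assume Conditions 4.1 and 4.3. If $\kappa\ge C_0N_1^{3/2}L$, set
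$$N_-=N_+=N_1\Big(1+\frac m{\kappa^2}\Big).$$
Otherwise set $N_-=N_1(1+N_1^{-50}m/\kappa^2)$ and $N_+=N_1(1+N_1m/\kappa^2)$. Each of the following holds with high probability.

1. For any rule in Definition 3.2, the training loss on Task $k$ is $O(1/(1+h_kT_k))$.
2. For $\alpha\ge0.1$, Algorithm 1 achieves $\mathrm{Err}\le C\exp(-c\,\Gamma(N_-))$.
3. Any given weight-only rule has $\mathrm{Err}\ge\frac12\Phi\big(-C\sqrt{\Gamma(N_+)+\Gamma_0}\big)$.

In the first case, Algorithm 1 has the optimal exponent up to constants whenever $\Gamma(N_+)\ge\Gamma_0+C$. The second case includes the initialization $\sigma_0\asymp\sqrt{N_1}/(\sigma_1d)$ allowed by Yuan et al. It gives the following separation.

**Proposition 4.5.** Fix an integer $p\ge1$ and let $N$ be large and even. Take $N_1=N_2=N$, $\sigma_1=\sigma_2=1$, and
$$m=N^{p+52},\qquad \|u\|=\|v_1\|=\|v_2\|=m^3,\qquad d=N^{p+1}m^{12},$$
$$\sigma_0=\sqrt N/d,\qquad \eta=Nm/d^2,\qquad T_1=Nd,\qquad T_2=Nd^2.$$
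These parameters satisfy the conditions of Yuan et al., and $d$ exceeds their threshold by a factor of order $N^p$. With high probability:

1. The upstream model has training loss $O(1/N)$ and test error at least $0.2$ on its own task.
2. Training from scratch, or with any given selection rule, has $\mathrm{Err}\ge0.2$.
3. Algorithm 1 with $\alpha=1/2$ has $\mathrm{Err}\le Ce^{-cN}$.

## 5 Discussion

In this model, a network that generalizes badly can still hold an accurate description of the signal. Its filters share the signal but memorize different subsets of the noise. Nonnegative combinations keep the average noise, while signed combinations can cancel it.

The results have three limitations. First, the bounds match up to constants only for large $\kappa$, and the conditions of Yuan et al. allow that range only when $N_2\gg N_1^3$. Elsewhere a gap polynomial in $N_1$ remains. The exponent 50 is not optimized, and we make no claim about practical widths. Second, the lower bounds assume the norm cap and $\alpha\le0.9$. Third, the gain uses the noiseless signal patch of the model. The source sample itself reveals $\mu_1$, and our theorems measure how much of that information the weights retain.

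# Appendix

## A Proof Sketch

Define the effective sample size of a vector $w$ by
$$\mathcal N(w)=\frac{D_1\langle w,\mu_1\rangle^2}{\|\mu_1\|^4\|w\|^2},\qquad \mathcal N(0)=0.$$
For the upstream system (Appendix D), we prove that $\mathcal N\lesssim N_1$ on the cone generated by the $jw^A_{j,r}$, that $\mathcal N\lesssim N_+$ on their span, and that $\mathcal N(\hat w)\gtrsim N_-$. For the downstream system (Appendix E), we convert these bounds into test errors.

Cancelling the noise requires the centered matrix of noise coefficients to have a large least singular value. If activation patterns never changed, this would be a centered Bernoulli matrix with rescaled columns. With small initialization, however, many activations switch on during training, and they could create a linear dependence. Such a dependence would make many activation times predictable from the others. A coupling shows that this is unlikely.

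## B Gradient Calculation

We drop the task index when treating one task. A patch *activates* a filter if their inner product is nonnegative. Let
$$\psi(z)=\frac1{1+e^z},\qquad \lambda_i^t=h\,\psi\big(y_if(W^t;\mathbf x_i)\big),\qquad \Lambda_i=\sum_{t<T}\lambda_i^t.$$
Summing the gradient steps gives
$$jw^t_{j,r}=jw^0_{j,r}+\frac1D\Big(\gamma^t_{j,r}\mu+\sum_i\rho^t_{j,r,i}y_i\xi_i\Big),\tag{1}$$
where
$$\gamma^t_{j,r}=\sum_{s<t}\sum_i\lambda_i^s\mathbf 1\{\langle w^s_{j,r},y_i\mu\rangle\ge0\},\qquad \rho^t_{j,r,i}=\sum_{s<t}\lambda_i^s\mathbf 1\{\langle w^s_{j,r},\xi_i\rangle\ge0\}.$$
All these coefficients are nonnegative and nondecreasing. Put $\theta_i^t=m^{-1}\sum_r\rho^t_{y_i,r,i}$. An omitted time index means $t=T$.

## C Preliminary Lemmas

Condition 4.1 is assumed throughout. Hidden constants do not depend on $C_0$.

We use two results from Vershynin (2018).

- A $k\times l$ matrix of independent standard Gaussians or uniform signs, with $k\ge l$, has all singular values in $\sqrt k\pm C(\sqrt l+x)$ with probability at least $1-2e^{-x^2}$ (Theorem 4.6.1).
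- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $2e^{-cx^2}$ (Theorem 5.2.2).

**Lemma C.1.** With probability $1-O(1/d)$, each source label occurs at least $N_1/3$ times, and in each task
$$\big|\langle\xi_i,\xi_k\rangle-D\,\mathbf 1\{i=k\}\big|\lesssim D\sqrt{L/d}\quad\text{for all } i,k.\tag{2}$$
Given such a source sample, the following hold with probability $1-O(1/d)$ at upstream initialization.

1. Every filter has $\|w^0\|\le1.1\sigma_0\sqrt d$ and $|\langle w^0,x\rangle|\lesssim\sqrt L\sigma_0\|x\|$ for $x\in\{\mu,\xi_1,\dots,\xi_N,\sum_iy_i\xi_i\}$.
2. Each $\xi_i$ activates at least $0.4m$ filters of class $y_i$, and each filter is activated by at least $N/10$ noise patches of its class.

*Proof.* Apply Bernstein's inequality to the quadratic quantities, Gaussian tails to the linear ones, and Hoeffding's inequality to the counts. Then take a union bound. ∎

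Put $\epsilon=CN\sqrt{L/d}+N\|\mu\|^2/D$, so that $\epsilon\lesssim1/(\sqrt{C_0}L)$. By (2), the matrix $\Xi$ with rows $y_i\xi_i$ has all singular values of order $\sqrt D$.

**Lemma C.2.** In either task, assume (2). Suppose that all initial inner products of filters with training patches are at most $s_0\le1$ in absolute value. Suppose also that each $\xi_i$ initially activates at least $m/25$ filters of class $y_i$. With $\omega=s_0+C\epsilon\tau$, the following hold for $t\le T$.

1. $\lambda_i^t\asymp h/(1+ht)$, and hence $\Lambda_i\asymp\tau$.
2. Once $\xi_i$ activates a filter of class $y_i$, it continues to do so.
3. $|y_if(W^t;\mathbf x_i)-\theta_i^t|\le3\omega$ and $\rho^t_{-y_i,r,i}\le\omega+h$.
4. The training loss is $O(1/(1+ht))$, and $\|w^t_{j,r}-w^0_{j,r}\|\le0.4/\|\mu_2\|$.

*Proof.* We induct on $t$, assuming the bounds on $\lambda_i^s$ for $s<t$. While $\xi_i$ activates $w_{y_i,r}$, their inner product increases by at least $\lambda_i^s-\epsilon\max_k\lambda_k^s>0$. This gives item 2 up to time $t$.

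Since $\sum_{s<t}h/(1+hs)\asymp\log(1+ht)$, all $\rho$ are $O(\tau)$ and all $\gamma$ are $O(N\tau)$. By (1) and (2),
$$|\langle w^t_{j,r},\mu\rangle|\le\omega,\qquad |\langle w^t_{j,r},\xi_i\rangle-jy_i\rho^t_{j,r,i}|\le\omega.$$
The margin bound in item 3 follows. The coefficient $\rho_{-y_i,r,i}$ can increase only while it is at most $\omega$, which gives the rest of item 3.

For large $C_0$ we have $\omega\le2$. Thus $\lambda_i^s\asymp he^{-\theta_i^s}$ for $s\le t$, with constants independent of those in the induction hypothesis. Item 2 gives $\theta_i^{s+1}-\theta_i^s\in[\lambda_i^s/25,\lambda_i^s]$. Therefore $e^{\theta_i^{s+1}}-e^{\theta_i^s}\asymp h$ and $e^{\theta_i^t}\asymp1+ht$. This closes the induction and bounds the loss.

Finally, (1) bounds the displacement by $C\tau\sqrt{N/D}$, which is at most $0.4/\|\mu_2\|$ by Condition 4.1. ∎

Lemma C.1 verifies these hypotheses upstream. In particular, $\|w^A_{j,r}\|\le1/\|\mu_2\|$.

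For a sequence $x$, write $\Delta x^t=x^t-x^{t-1}$ and $\|x\|_{\rm BV}=\sum_{t=1}^T|\Delta x^t|$. A *threshold process* has finitely many independent standard normals $g_e$ and firing times
$$t_e=\min\{t<T:\ g_e+H_e^t\ge0\},$$
with $t_e=T$ if there is no such $t$. Here $H^0_e=0$. Each $H_e^t$ is a function of independent auxiliary randomness and of the pairs $(t_{e'},g_{e'})$ with $t_{e'}<t$. The next lemma uses the classical comparison of point processes through their compensators (see Brown, 1983).

**Lemma C.3.** Consider two threshold processes with rules $H$ and $\tilde H$, where $\tilde H$ depends only on firing times. Evaluate both rules along the first process. Suppose that, with probability at least $1-\delta_0$,
$$\max_e\max\{\|H_e\|_{\rm BV},\|\tilde H_e\|_{\rm BV}\}\le B,\qquad \sum_e\|H_e-\tilde H_e\|_{\rm BV}\le\delta_1.$$
Then the two laws of $(t_e)_e$ are within $\delta_0+(1+2B)\delta_1$ in total variation.

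*Proof.* Let $\Psi(x)=-\log\Phi(-x)$, so that $0<\Psi'(x)\le1+|x|$ and $0<\Psi''<1$. Put $k_e^t=\Psi(H_e^t)$ and $K_e^t=\max_{s\le t}k_e^s$, and define $\tilde k,\tilde K$ likewise. On the stated event,
$$|\Delta k_e^t-\Delta\tilde k_e^t|\le(1+B)|\Delta H_e^t-\Delta\tilde H_e^t|+|\Delta H_e^t|\,\|H_e-\tilde H_e\|_{\rm BV}.$$
Hence $\sum_e\|k_e-\tilde k_e\|_{\rm BV}\le(1+2B)\delta_1$.

Running maxima do not increase this distance. Indeed, $X=K_e-k_e$ satisfies $X^t=[X^{t-1}-\Delta k_e^t]_+$ and $\Delta K_e^t=[\Delta k_e^t-X^{t-1}]_+$. It follows that
$$|X^t-\tilde X^t|+|\Delta K_e^t-\Delta\tilde K_e^t|\le|X^{t-1}-\tilde X^{t-1}|+|\Delta k_e^t-\Delta\tilde k_e^t|,$$
and this telescopes.

Given the history before a step $t\ge1$, the unfired $g_e$ are independent normals conditioned on $g_e<-\max_{s<t}H_e^s$. They survive step $t$ independently, with probabilities $\exp(-\Delta K_e^t)$. Couple the processes step by step, identically at $t=0$. The conditional probability of a first disagreement at step $t$ is at most $\sum_e|\Delta K_e^t-\Delta\tilde K_e^t|$, which is determined by the past.

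The probability of a disagreement while the running total of these quantities is at most $(1+2B)\delta_1$ is therefore at most $(1+2B)\delta_1$. The total exceeds that value with probability at most $\delta_0$. ∎

**Lemma C.4.** Let $\beta(W)=m^{-1}\sum_{j,r}jw_{j,r}$. If $Q_k\beta\ne0$, the test error of $W$ on Task $k$ is at least
$$\tfrac12\Phi\Big(-\frac{\langle\beta,\mu_k\rangle}{\sigma_k\|Q_k\beta\|}\Big).$$

*Proof.* The points $(\mathbf x,y)$ and $(-\mathbf x,-y)$ have the same law. Since $[z]_+-[-z]_+=z$, their margins sum to $\langle\beta,\mu_k+y\xi\rangle$. When this Gaussian variable is negative, at least one of the two points is misclassified. ∎

## D The First System

This appendix concerns Task 1. Fix the signals and a source sample as in Lemma C.1. Define $z^t_{j,r}=D\langle jw^t_{j,r},\mu\rangle/\|\mu\|^2$. Then
$$z^t_{j,r}=z^0_{j,r}+\gamma^t_{j,r},\qquad |z^0_{j,r}|\lesssim\sqrt L\,\kappa\tau\sigma/\|\mu\|.\tag{3}$$

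### D.1 Nonnegative Combinations

**Lemma D.1.** With high probability, $\mathcal N(w)\lesssim N$ for all $w=\sum_{j,r}a_{j,r}\,jw^A_{j,r}$ with $a\ge0$.

*Proof.* By (3) and Condition 4.1, $|z_{j,r}|\lesssim N\tau$. Thus $|\langle w,\mu\rangle|\lesssim\|a\|_1N\tau\|\mu\|^2/D$.

Let $\bar\xi=\sum_iy_i\xi_i$. Each filter has at least $N/10$ coefficients $\rho_{j,r,i}=\Lambda_i$, and $\langle y_i\xi_i,\bar\xi\rangle\ge D/2$ for every $i$. Hence
$$\langle jw^A_{j,r},\bar\xi\rangle\ge cN\tau-C\kappa\tau\sqrt{NL/d}\ge(c-C\sqrt\epsilon)N\tau.$$
Since $\|\bar\xi\|\lesssim\sqrt{ND}$, we obtain $\|w\|\gtrsim\|a\|_1\tau\sqrt{N/D}$. The two bounds give the claim. ∎

### D.2 The Matrix of Noise Coefficients

For the rest of this appendix, assume Condition 4.3 as well. The two conditions imply
$$\log2\le\tau\le L\le N/C_0,\qquad N\le\sqrt m,\qquad \kappa\sqrt L\le m,\qquad d\ge m^9,\qquad \omega+h\lesssim m^{-2}.$$
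For the last bound, take $s_0=C\sqrt L\sigma_0\sqrt D$ and use $\sigma_0\sqrt D=\kappa\tau/\sqrt d$.

The vectors $\big(\langle w^0_{j,r},\xi_i\rangle/(\sigma_0\sqrt D)\big)_i$ are independent centered Gaussians. By (2), their covariance $\Sigma$ satisfies $\|\Sigma-I\|_F^2\lesssim N^2L/d$. Each has relative entropy at most $\|\Sigma-I\|_F^2$ from $N(0,I)$. By Pinsker's inequality, replacing them all by standard Gaussian vectors costs $O(\sqrt{mN^2L/d})=O(1/N)$ in total variation. We make this replacement throughout Appendix D.2. The hypotheses of Lemma C.2 still hold with probability $1-O(1/d)$.

We treat class $+1$ and omit its index. The other class is symmetric. Let $\mathcal I=\{i:y_i=1\}$. For $i\in\mathcal I$, let $t_{r,i}$ be the first time before $T$ at which $\xi_i$ activates $w_r$, or $T$ if there is none. These times form a threshold process with
$$g_{r,i}=\frac{\langle w_r^0,\xi_i\rangle}{\sigma_0\sqrt D},\qquad H^t_{r,i}=\sum_{k\ne i}G_{ik}\rho^t_{r,k},\qquad G_{ik}=\frac{y_k\langle\xi_i,\xi_k\rangle}{\sigma_0D^{3/2}}=O\Big(\frac{\sqrt L}{\kappa\tau}\Big).\tag{4}$$
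Indeed, a pair that has not yet been active contributes nothing to any output or gradient. All other coordinates of the initialization serve as auxiliary randomness.

Call $(r,i)$ *late* if $0<t_{r,i}<T$. Let $R_+=(\rho_{r,i})_{r\le m,\,i\in\mathcal I}$. Lemma C.2 gives
$$R_+=\tfrac12(\mathbf 1\mathbf 1^\top+S)\,\mathrm{diag}(\Lambda)+E,\tag{5}$$
where $S_{r,i}=\mathrm{sign}(g_{r,i})$. The matrix $E$ has entries in $[0,C\tau]$ and is supported on late pairs.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/m$. With probability $1-O(1/d)$ we have $\|S^\top\mathbf 1\|\lesssim\sqrt{mNL}$. Together with the singular value bound for sign matrices, this gives
$$\|S\|\lesssim\sqrt m,\qquad s_{\min}\big(\Pi S\,\mathrm{diag}(\Lambda)\big)\gtrsim\tau\sqrt m.\tag{6}$$

We next approximate the coefficients by functions of the times alone. For any table of times, set
$$\pi_i^t=\frac{\#\{r:t_{r,i}\le t\}}m,\qquad \bar\theta_i^0=0,\qquad \bar\lambda_i^t=h\psi(\bar\theta_i^t),\qquad \bar\theta_i^{t+1}=\bar\theta_i^t+\pi_i^t\bar\lambda_i^t,$$
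and put $\bar\rho^t_{r,i}=\sum_{t_{r,i}\le s<t}\bar\lambda_i^s$. For $i\notin\mathcal I$, put $\bar\rho_{r,i}=0$. Column $i$ of $\bar\rho$ depends only on column $i$ of the table.

The map $x\mapsto x+h\pi\psi(x)$ is 1-Lipschitz for $\pi\in[0,1]$, and $hT\le N$. This gives three facts.

- **(F1)** At the true times, $\|\rho_{r,i}-\bar\rho_{r,i}\|_{\rm BV}\lesssim N^2/m^2$. For $i\in\mathcal I$, Lemma C.2 shows that $\theta_i$ obeys the same recursion with error at most $h\omega$ per step. Hence $|\theta_i^t-\bar\theta_i^t|\le N\omega$ and $|\lambda_i^t-\bar\lambda_i^t|\le hN\omega$. For $i\notin\mathcal I$, use $\rho_{r,i}\le\omega+h$.
- **(F2)** Moving one time $t_{r,i}$ by at most $x/h$ steps changes each $\bar\theta_i^t$ by at most $x/m$ and each $\bar\lambda_i^t$ by at most $hx/m$. It therefore changes $\bar\rho_{r',i}$ by at most $Nx/m+x\mathbf 1\{r'=r\}$ in BV norm.
- **(F3)** We have $\bar\lambda_i^t\ge h/(4N)$, because $e^{\bar\theta_i}$ increases by at most $2h$ per step.

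**Lemma D.2 (Late times are unpredictable).** Fix a pair $e=(r,i)$, and let $\hat t$ be any function of the other times. If $N^2/m\le\sqrt\delta\le1$, then
$$\mathbb P\big(e\text{ is late and }h|t_e-\hat t|\le\delta\big)\lesssim N^5\sqrt\delta.$$

*Proof.* Let $t_e^\uparrow$ be $t_e$ rounded up to a multiple of $\lceil\sqrt\delta/h\rceil$. Define a second threshold process by replacing $\rho$ in (4) with $\bar\rho$, computed with $t_e^\uparrow$ in place of $t_e$. Since we round up, this rule depends only on past firing times.

The absolute row and column sums of $G$ are $O(N^{3/2})$, and all coefficients are at most $N$. By (F1) and (F2), Lemma C.3 applies with
$$B\lesssim N^{5/2},\qquad \delta_1\lesssim N^{3/2}\big(N^3/m+N\sqrt\delta\big),\qquad \delta_0\lesssim1/d.$$
The two laws of the times are therefore within $O(N^5\sqrt\delta)$.

In the second process, condition on all normals except $g_e$. The other times depend on $g_e$ only through $t_e^\uparrow$, so $\hat t$ takes at most $3N/\sqrt\delta$ values. Since $h\le\delta$, each value is within $\delta/h$ of at most $3\delta/h$ integers.

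Until $e$ fires, $\tilde H_e$ follows a fixed sequence with increments $O(hN^{3/2})$. Hence $\mathbb P(t_e=t)\lesssim hN^{3/2}$ for each $0<t<T$. The event in the lemma thus has probability $O(N^{5/2}\sqrt\delta)$ in the second process. ∎

**Lemma D.3.** With high probability:

1. If $\kappa\ge C_0N^{3/2}L$, then $\|E\|\lesssim\tau\sqrt{m/C_0}$ and $s_{\min}(\Pi R_+)\gtrsim\tau\sqrt m$.
2. If $m\ge N^{50}$, then $s_{\min}(\Pi R_+)\ge N^{-22}\sqrt m$.

*Proof.* For item 1, (4) shows that a late pair has $|g_{r,i}|\le b$, where $b=C/(C_0\sqrt{NL})$. By Bernstein's inequality, the matrix $(\mathbf 1\{|g_{r,i}|\le b\})$ has row sums at most $2Nb+CL$ and column sums at most $2mb+CL$. Its squared operator norm is at most their product, which is $O(m/C_0)$. Entrywise domination bounds $\|E\|$. Then (5) and (6) bound the least singular value.

For item 2, we first define a predictor for each pair $(r,i)$. Let $Y$ be column $i$ of $(\bar\rho_{r',k})_{r'\le m,\,k\in\mathcal I}$. Let $P$ project onto the span of $\mathbf 1$ and the other columns. Let $Y^*$ and $\bar\lambda_i^*$ be computed with $t_{r,i}$ reset to $T$. If $P_{rr}\le1/2$, put
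$$\hat Y=\frac{\sum_{r'\ne r}P_{rr'}Y^*_{r'}}{1-P_{rr}},\qquad \phi(t)=\sum_{t\le s<T}\bar\lambda_i^{*s},$$
and let $\hat t_{r,i}$ minimize $|\phi(t)-\hat Y|$ over $0\le t\le T$. Otherwise put $\hat t_{r,i}=0$. This predictor does not use $t_{r,i}$.

Call a late pair *predicted* if $h|t_{r,i}-\hat t_{r,i}|\le24N^{-18}$. By Lemma D.2, the expected number of predicted pairs is $O(mN\cdot N^{-4})=O(m/N^3)$.

Now suppose that $\|\Pi R_+q\|<N^{-22}\sqrt m$ for a unit vector $q$. By (5) and (6), $\|Eq\|\gtrsim\tau\sqrt m$. Some column $i$ then has $|q_i|\,\|E_{\cdot i}\|\gtrsim\tau\sqrt m/N$. It follows that $|q_i|\gtrsim1/N$ and that this column has at least $cm/N^2$ late pairs. By (F1), for this column,
$$\|(I-P)Y\|\lesssim N^{-21}\sqrt m.$$
At most $Cm/N^4$ entries of this residual exceed $N^{-19}$ in absolute value. Since $\operatorname{tr}P\le N$, at most $2N$ rows have $P_{rr}>1/2$. After discarding both sets of rows, at least $cm/(2N^2)$ late pairs remain.

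For each remaining pair,
$$\Big|Y_r-\frac{\sum_{r'\ne r}P_{rr'}Y_{r'}}{1-P_{rr}}\Big|=\frac{|((I-P)Y)_r|}{1-P_{rr}}\le2N^{-19}.$$
By (F2) with $x=N$, we have $|Y_r-\phi(t_{r,i})|\le N^2/m$ and $|Y_{r'}-Y^*_{r'}|\le N^2/m$ for $r'\ne r$. Also $\sum_{r'}|P_{rr'}|\le\sqrt m$. Therefore
$$|\phi(t_{r,i})-\hat Y|\le2N^{-19}+3N^2/\sqrt m\le3N^{-19}.$$
Thus $|\phi(t_{r,i})-\phi(\hat t_{r,i})|\le6N^{-19}$, and (F3) shows that the pair is predicted. By Markov's inequality, so many predicted pairs occur with probability $O(1/N)$. ∎

### D.3 Signal Learning and Noise Cancellation

**Lemma D.4.** With high probability, $\langle\hat w,\mu\rangle>0$ and $\mathcal N(\hat w)\gtrsim N_-$. Moreover, $\mathcal N(w)\lesssim N_+$ for every $w$ in the span of the upstream filters.

*Proof.* We first show that filters of one class carry nearly equal signal. Put $\bar\gamma_j=\sum_{y_i=j}\Lambda_i\asymp N\tau$. Once $z^t_{j,r}>0$, its increment is exactly $\sum_{y_i=j}\lambda_i^t$. Before then, its increments are comparable to that sum and total at most $|z^0_{j,r}|+Nh$. By (3),
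$$z_{j,r}=\bar\gamma_j+O(\tau/m^2),\qquad \gamma_{j,r}=\bar\gamma_j+O(\tau/m^2).\tag{7}$$

Let $V$ and $V_0$ have rows $jw^A_{j,r}$ and $jw^0_{j,r}$, and let $R$ be the full $2m\times N$ matrix of noise coefficients. Then
$$V=V_0+(\gamma\mu^\top+R\,\Xi)/D.$$
With high probability, all singular values of $V_0$ are of order $\sigma_0\sqrt d=\kappa\tau/\sqrt D$. The same holds after projecting its rows off $\mu,\xi_1,\dots,\xi_N$.

*The vector $\hat w$.* Let $a$ be feasible in Algorithm 1 and put $w_a=\sum_ra_rw^A_{+1,r}$. Since $\|a\|_1\le\sqrt m$, (7) gives
$$\langle w_a,\mu\rangle\asymp N\tau\|\mu\|^2/D,\qquad \sqrt D\,\|w_a\|\lesssim\kappa\tau\|a\|+\|R_+^\top a\|.\tag{8}$$
The second bound absorbs two terms into $\kappa\tau\|a\|$, using $\|a\|\ge m^{-1/2}$. The signal contributes $O(N\tau m^{-3/2})$, and the noise of the other class contributes $O(\sqrt{mN}\,m^{-2}\|a\|)$.

The choice $a=\mathbf 1/m$ gives $\sqrt D\|\hat w\|\lesssim\tau\sqrt N$. Hence $\mathcal N(\hat w)\gtrsim N$. If neither case of Lemma D.3 applies, then $N_-\le2N$ and this suffices.

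Otherwise, let $a'\perp\mathbf 1$ be the shortest solution of $R_+^\top a'=-R_+^\top\mathbf 1/m$. Lemma D.3 gives $\|a'\|\lesssim\chi\sqrt{N/m}$, where $\chi=1$ in its first case and $\chi=N^{23}$ in its second. So $a=\mathbf 1/m+a'$ is feasible and satisfies $R_+^\top a=0$. By (8) and the minimality of $\hat w$,
$$\mathcal N(\hat w)\gtrsim\frac{Nm}{\kappa^2\chi^2}.$$
Together with $\mathcal N(\hat w)\gtrsim N$, this proves $\mathcal N(\hat w)\gtrsim N_-$.

*The span.* Let $w=V^\top a$ with $a\in\mathbb R^{2m}$, so that $\mathcal N(w)=(a^\top z)^2/(D\|w\|^2)$. Projecting $w$ off $\mu,\xi_1,\dots,\xi_N$ gives the first bound below. That bound implies $\|V_0^\top a\|\lesssim\|w\|$, so projecting onto the span of the $\xi_i$ gives the second:
$$\kappa\tau\|a\|\lesssim\sqrt D\|w\|,\qquad \|R^\top a\|\lesssim\sqrt D\|w\|.\tag{9}$$
Since $\|z\|\lesssim N\tau\sqrt m$, we always have $\mathcal N(w)\lesssim N^2m/\kappa^2$.

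If $\kappa\ge C_0N^{3/2}L$, apply (5), (6), (7) and item 1 of Lemma D.3 to both classes. They give $\|z-2R\mathbf 1\|\lesssim\tau\sqrt{mN}$. By (9),
$$|a^\top z|\le2\sqrt N\|R^\top a\|+C\tau\sqrt{mN}\|a\|\lesssim\sqrt N\Big(1+\frac{\sqrt m}\kappa\Big)\sqrt D\|w\|.$$
This is the required bound $\mathcal N(w)\lesssim N_+$. ∎

## E The Second System

### E.1 The Inherited Signal

Write $u=(\|u\|^2/\|\mu_1\|^2)\mu_1+\nu$, where $\nu\perp\mu_1$. Put $\zeta=C\sqrt{L/d}$. Condition 4.1 gives
$$\zeta\|\mu_2\|/\sigma_2\lesssim\min\{1,\sqrt{\Gamma_0}\},\qquad \zeta\|\mu_1\|\lesssim\|\mu_1\|^2/\sqrt{D_1}.\tag{10}$$

**Lemma E.1.** Let $\beta$ be a function of $\mu_1$, the source sample, the upstream initialization and independent randomness. With probability $1-O(1/d)$,
$$|\langle\beta,\nu\rangle|\le\zeta\|\beta\|\|\nu\|,\qquad |\langle\beta,v_2\rangle|\le\zeta\|\beta\|\|v_2\|.$$
Consequently, for $\beta\neq0$,
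$$\frac{\langle\beta,\mu_2\rangle}{\sigma_2\|\beta\|}=\mathrm{sign}\langle\beta,\mu_1\rangle\sqrt{\Gamma(\mathcal N(\beta))}+O\big(\min\{1,\sqrt{\Gamma_0}\}\big).\tag{11}$$
If Condition 4.3 holds and $\beta$ depends only on $W^A$ and independent randomness, then $\mathcal N(\beta)\lesssim N_+$ with high probability.

*Proof.* The joint law of the signals, source sample and upstream weights is rotation invariant. Given the arguments of $\beta$, the direction of $\nu$ is therefore uniform in the orthogonal complement of $\mu_1$ and the source noise. Given also $u$ and $v_1$, the direction of $v_2$ is uniform in $\{u,v_1\}^\perp$. Both spaces have dimension at least $d/2$, so the tail bound for a spherical cap gives the two inequalities. Equation (11) then follows from (10).

Let $P_A$ project onto the span of the upstream filters. Given $W^A$, the vector $\mu_1-P_A\mu_1$ is spherically symmetric in a space of dimension at least $d-2m$. Thus, with probability $1-O(1/d)$,
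$$|\langle\beta,\mu_1\rangle|\le\|\beta\|\big(\|P_A\mu_1\|+\zeta\|\mu_1\|\big).$$
Lemma D.4 gives $\|P_A\mu_1\|\lesssim\|\mu_1\|^2\sqrt{N_+/D_1}$. With (10), this proves the last claim. ∎

### E.2 Test Error Analysis

Given the signals, the initial downstream filters are independent of the target sample. With high probability, they all have norm at most $1/\|\mu_2\|$, and their inner products with the target noise are at most $C\sqrt L\sigma_2/\|\mu_2\|\le1$ in absolute value. Each target noise patch also activates at least $m/25$ fresh filters of its class. Hence Lemma C.2 applies to Task 2.

**Lemma E.2.** Let $\beta^0$ be the vector of Lemma C.4 at downstream initialization. Suppose that $\mathcal N(\beta^0)\le M$ with high probability, where $M\|\mu_1\|^2\le D_1/4$. Then, with high probability,
$$\mathrm{Err}\ge\tfrac12\Phi\big(-C\sqrt{\Gamma(M)+\Gamma_0}\big).$$

*Proof.* By Lemma E.1, the components of $\beta^0$ along $u$ and $v_2$ have lengths at most $(1/2+\zeta)\|\beta^0\|$ and $\zeta\|\beta^0\|$. Thus $\|Q_2\beta^0\|\ge\|\beta^0\|/2$.

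By (1) and Lemma C.2,
$$\beta(W^D)=\beta^0+\frac{b_0}{D_2}\mu_2+\beta',\qquad \beta'=\frac1{D_2}\sum_ib_iy_i\xi_i,$$
where $0\le b_0\lesssim N_2\tau_2$ and $b_i\gtrsim\tau_2$ for $i\ge1$. Hence $\|\beta'\|\gtrsim\tau_2\sqrt{N_2/D_2}$, which gives $b_0\|\mu_2\|^2/D_2\lesssim\sigma_2\sqrt{\Gamma_0}\,\|\beta'\|$.

By independence and (2), the projection of $Q_2\beta^0$ onto the span of the target noise has relative length $O(\sqrt{N_2L/d})\le1/2$. Therefore $\|Q_2\beta(W^D)\|\gtrsim\|\beta^0\|+\|\beta'\|$. Combining these bounds with (11),
$$\frac{\langle\beta(W^D),\mu_2\rangle}{\sigma_2\|Q_2\beta(W^D)\|}\lesssim\sqrt{\Gamma(M)}+\sqrt{\Gamma_0}.$$
Lemma C.4 completes the proof. ∎

**Proof of Theorem 4.2.** Split $\beta^0$ into its inherited and fresh parts. The inherited part has $\mathcal N\lesssim N_1$ by Lemma D.1. The fresh part is an independent isotropic Gaussian, so with high probability its cosines with $\mu_1$ and with the inherited part are at most $\zeta$ in absolute value. By (10), $\mathcal N(\beta^0)\lesssim N_1$. Condition 4.1 allows us to apply Lemma E.2 with $M=CN_1$. ∎

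**Proof of Theorem 4.4.** Item 1 follows from Lemma C.2. For item 3, Lemma E.1 gives $\mathcal N(\beta^0)\lesssim N_+$. Since $N_+\|\mu_1\|^2/D_1\le2/m$, Lemma E.2 applies with $M=CN_+$.

For item 2, put $Z=\langle\hat w,\mu_2\rangle/(\sigma_2\|\hat w\|)$. Lemma D.4 and (11) give $Z\ge c\sqrt{\Gamma(N_-)}-C$.

Each $j\langle w^t_{j,r},\mu_2\rangle$ is nondecreasing in $t$, so the contribution of the signal patch to the test margin is nondecreasing. At initialization, the inherited filters contribute $\alpha\sigma_2Z/\|\mu_2\|$. The fresh filters contribute at least $-C\sqrt L\sigma_0\|\mu_2\|\ge-\sigma_2/\|\mu_2\|$. Thus
$$yf(W^D;\mathbf x)\ge\frac{\sigma_2(\alpha Z-1)}{\|\mu_2\|}-\frac1m\sum_r[\langle w^D_{-y,r},\xi\rangle]_+.$$

All final filters have norm at most $2/\|\mu_2\|$. The last average is therefore $2/\|\mu_2\|$-Lipschitz in $\xi$, with mean at most $\sigma_2/\|\mu_2\|$. Gaussian concentration gives
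$$\mathrm{Err}\le2\exp\big(-c[\alpha Z-2]_+^2\big)\le C\exp\big(-c\,\Gamma(N_-)\big).\qquad∎$$

**Proof of Proposition 4.5.** Here $h_1=h_2=1/d$, $h_1T_1=N$ and $\kappa=\sqrt N/\log(1+N)$. Also, $L$ is at most a multiple of $\log N$ depending on $p$. Substitution verifies Conditions 4.1 and 4.3, and the conditions of Yuan et al., for large $N$. We have
$$\Gamma(N_1)=N^{-p},\qquad \Gamma_0=4N^{-p},\qquad \Gamma(N_-)\ge\Gamma(m/N^{50})=N.$$
Items 2 and 3 follow from Theorems 4.2 and 4.4, where training from scratch is the case $\alpha=0$.

For item 1, Lemma C.2 bounds the training loss. Let $\beta=\beta(W^A)$. Lemma D.1 gives $|\langle\beta,\mu_1\rangle|\lesssim N^{-p/2}\|\beta\|$. Together with the bound along $\nu$ in Lemma E.1, this gives $\|Q_1\beta\|\ge\|\beta\|/2$. By Lemma C.4, the upstream test error is at least $\frac12\Phi(-CN^{-p/2})\ge0.2$. ∎
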